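# VARIATIONAL INEQUALITIES ON HADAMARD MANIFOLDS THAT NO $C^1$ CHANGE OF VARIABLES MAKES EUCLIDEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when pseudomonotone variational inequalities on a finite-dimensional Hadamard manifold are Euclidean problems written in other coordinates. The coordinates may be chosen separately for each problem, and the field is transformed like a gradient. Every solvable pseudomonotone problem is carried by a $C^1$ diffeomorphism to a Euclidean pseudomonotone problem if and only if the manifold has constant curvature or dimension at most two. On every other Hadamard manifold, some smooth, strictly geodesically convex function fails to be quasiconvex near its minimizer in every $C^1$ chart. The proof shows that a single problem can determine the projectively invariant part of the curvature at its solution. This behaviour is typical, in the sense of Baire category for uniform convergence, among monotone $L$-Lipschitz fields that have a zero in a given compact convex body. We also show that only on flat manifolds is every smooth strictly convex function convex, near its minimizer, in some smooth chart.

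2020 *Mathematics Subject Classification.* 47H05, 49J40, 53B10, 90C25.

*Key words and phrases.* variational inequality problem; Hadamard manifold; pseudomonotone vector field; hidden convexity; projective curvature.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a Hadamard manifold $\mathbb M$, and let $F$ be a vector field on $C$. The variational inequality problem of Németh [12] is to find $p\in C$ such that

$$\langle F(p),\exp_p^{-1}y\rangle\ge 0,\quad \forall\, y\in C. \tag{1.1}$$

Many Euclidean methods have been adapted to (1.1) for pseudomonotone $F$. Tang and Huang [15] treated Korpelevich's method, and Chen *et al.* [5] treated Tseng's method. Abass and Oyewole [1] proposed an inertial Tseng method with an adaptive stepsize and presented it as an extension from linear to nonlinear spaces. Their motivation, which goes back to [6, 13], is that a suitable metric can make a nonconvex problem convex.

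A change of variables can do this too. That older device is known as convexification or hidden convexity (see [7, 8]). Both test problems in [1] become affine monotone problems after the substitution $t=\ln x$. This raises a question about the scope of the whole theory:

*Is every pseudomonotone problem on a Hadamard manifold a Euclidean pseudomonotone problem in other coordinates?*

The closest results known to us concern all problems at once. By Beltrami's theorem [2], extended by Weyl [16], a chart that straightens every geodesic exists only in constant curvature. Such charts have been used in optimization by Martínez-Rubio [11] and for monotone vector fields by Chaipunya [4]. Kristály *et al.* [10] showed that several convexity properties assumed in the literature force the manifold to be flat.

These results do not answer the question, since a chart made for one problem need not straighten geodesics. If a $C^1$ field has a positive definite derivative at a zero, it is monotone near that zero in every smooth chart. We shall also see that tailored charts exist on all Hadamard surfaces, whatever their curvature. Moreover, (1.1) can be transformed by $C^1$ maps, which do not act on connections or on curvature.

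In this article we answer the question. Our contributions are the following.

(i) All solvable pseudomonotone problems on $\mathbb M$ are Euclidean in other coordinates exactly when $\dim\mathbb M\le2$ or the curvature is constant. Otherwise the reduction fails locally, for all $C^1$ charts, and already for a smooth convex minimization problem. If convexity itself must be kept by a smooth chart, only flat manifolds remain (Theorem 3.2).

(ii) At each point there is one smooth convex function with the following property: any $C^1$ diffeomorphism into another manifold that keeps it quasiconvex preserves the projectively invariant part of the curvature at that point (Lemma 3.3 and Theorem 3.1). Hence, for $m\ge5$, no countable list of $m$-dimensional manifolds accommodates all $m$-dimensional convex problems (Corollary 3.1).

(iii) Let $C$ be a compact convex body of dimension at least three with no open subset of constant curvature. For the uniform topology, the typical monotone $L$-Lipschitz field with a zero in $C$ has no Euclidean form (Theorem 3.3). This applies to positive definite matrices of every order $l\ge2$.

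(iv) For $l\ge4$, an explicit linear monotone field on positive definite matrices is pseudomonotone in no smooth chart around the identity (Example 4.3).

Two ingredients have precedents. Bolte and Pauwels [3] build smooth convex counterexamples from nested sublevel sets, and category arguments for irregular convex objects are classical (see Zamfirescu [17]).

## 2. Preliminaries

Throughout, $\mathbb M$ is a smooth Hadamard manifold of finite dimension $m$, and smooth means $C^\infty$. We refer to [14] for standard Riemannian geometry. The curvature tensor $R$ is normalized so that $\langle R(v,w)w,v\rangle$ is the sectional curvature for orthonormal $v,w$. The function $\rho_q=\frac12d^2(q,\cdot)$ is smooth, and its Hessian is at least the identity.

We write $B[q,s]$ for closed balls in $\mathbb M$ and $B_s=\{\xi\in\mathbb R^m:|\xi|\le s\}$. A fixed smooth orthonormal frame identifies each $T_q\mathbb M$ with $\mathbb R^m$. We use the coordinates

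$$E_{q,\varepsilon}(\xi)=\exp_q(\varepsilon\xi),\qquad \xi\in\mathbb R^m .$$

**Definition 2.1.** Put $\phi(x,y)=\langle F(x),\exp_x^{-1}y\rangle$. The field $F$ is

(i) *monotone* on $C$ if $\phi(x,y)+\phi(y,x)\le0$,

(ii) *pseudomonotone* on $C$ if $\phi(x,y)\ge0\Rightarrow\phi(y,x)\le0$,

(iii) *quasimonotone* on $C$ if $\phi(x,y)>0\Rightarrow\phi(y,x)\le0$,

(iv) *$L$-Lipschitz* on $C$ if $\|P_{y,x}F(x)-F(y)\|\le Ld(x,y)$,

for all $x,y\in C$. Here $P_{y,x}$ is parallel transport.

Clearly (i) implies (ii), and (ii) implies (iii). Monotonicity means that $\langle F(\gamma(t)),\dot\gamma(t)\rangle$ is nondecreasing along each geodesic $\gamma$ in $C$. Quasimonotonicity means that this function never passes from a positive to a negative value. In particular, a $C^1$ function is convex (quasiconvex) if and only if its gradient is monotone (quasimonotone). These definitions also apply in small convex balls of any Riemannian manifold.

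Let $\Phi$ be a $C^1$ diffeomorphism from an open subset of $\mathbb M$ onto an open subset of a smooth Riemannian manifold $\mathbb M'$. Define $F^\Phi$ by

$$\langle F^\Phi(\Phi(x)),d\Phi_xv\rangle=\langle F(x),v\rangle,\quad\forall\,v\in T_x\mathbb M. \tag{2.1}$$

This rule sends $\nabla f$ to $\nabla(f\circ\Phi^{-1})$. It also preserves solutions, because (1.1) says that $\langle F(p),\dot c(0)\rangle\ge0$ for every $C^1$ curve $c$ in $C$ starting at $p$.

**Definition 2.2.** (i) $\Phi$ is a *global Euclidean model* of (1.1) if its domain contains $C$, $\mathbb M'=\mathbb R^m$, the set $\Phi(C)$ is convex, and $F^\Phi$ is pseudomonotone on it. For unbounded $C$, the set $\Phi(C)$ need not be closed.

(ii) If $F$ and $\Phi$ are defined near $p$, then $\Phi$ is a *quasimonotone (monotone) model of $F$ at $p$ in $\mathbb M'$* if $F^\Phi$ is quasimonotone (monotone) on some ball around $\Phi(p)$.

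Multiplying $F^\Phi$ by a positive function affects neither pseudomonotonicity nor quasimonotonicity.

**Definition 2.3.** The *transverse curvature* at $p$ is the function

$$\mathcal W_p(v,w,\nu)=\nu(R_p(v,w)w),$$

defined for $v,w\in T_p\mathbb M$ and covectors $\nu$ with $\nu(v)=\nu(w)=0$.

This is the form in which Weyl's projective curvature [16] will appear.

**Lemma 2.1** (Cartan, Schur). *Let $m\ge3$. Then $\mathcal W_p=0$ if and only if all sectional curvatures at $p$ are equal. If this holds throughout a connected open set, the curvature is constant there.*

*Proof.* The condition $\mathcal W_p=0$ says that, for each $w$, every nonzero vector of $w^\perp$ is an eigenvector of $R(\cdot,w)w$. This operator is then scalar on $w^\perp$. So planes sharing a line have equal curvature, and hence all planes do. The converse is immediate. The last assertion is Schur's theorem. □

**Lemma 2.2.** *In a smooth Riemannian manifold, let $q_k\to p$ and $\varepsilon_k\to0^+$. Let $A_k$ be linear isomorphisms from $\mathbb R^m$ to the tangent spaces at $q_k$, converging to an isomorphism $A$. Denote by $R$ the curvature tensor at $p$, read through $A$. In the coordinates $\xi\mapsto\exp_{q_k}(\varepsilon_kA_k\xi)$, the following hold uniformly on bounded sets.*

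(i) *Geodesics satisfy*

$$\ddot\xi=-\tfrac23\varepsilon_k^2R(\xi,\dot\xi)\dot\xi+o(\varepsilon_k^2)|\dot\xi|^2. \tag{2.2}$$

(ii) *The minimizing geodesic from $a$ to $b$, parametrized on $[0,1]$, converges to $(1-t)a+tb$ in $C^1$ as a function of $(a,b,t)$.*

(iii) *Its midpoint is*

$$\tfrac12(a+b)+\varepsilon_k^2\big(S(a,b)+o(1)\big),\qquad S(a,b):=\tfrac1{12}R(a,b-a)(b-a). \tag{2.3}$$

*Proof.* In normal coordinates the Christoffel symbols have the standard expansion $\Gamma_x(v,v)=\frac23R(x,v)v+O(|x|^2|v|^2)$, locally uniformly in the centre. Rescaling gives (i). The rescaled symbols tend to zero with all their derivatives, so (ii) follows from the inverse function theorem. Along the segment from $a$ to $b$, the vector $R(\xi,b-a)(b-a)$ is constant. Integrating (2.2) twice gives (iii). □

## 3. Main result

We construct convex functions whose level sets are almost ruled by geodesics in prescribed directions. A chart that keeps such a function quasiconvex must nearly respect geodesic midpoints in the direction normal to these level sets. Comparing iterated midpoints then reveals the curvature.

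**Assumption 3.1.** The following data are fixed.

- (A1) $\mathcal N$ is a countable dense subset of the unit sphere of $\mathbb R^m$.
- (A2) $(\sigma_j,u_j)_{j\ge1}$ lists all pairs of a sign $\sigma_j=\pm1$ and a polynomial $u_j$ on $\mathbb R^m$ with rational coefficients.
- (A3) $K_j=\max_{B_2}|u_j|$, $T_1=K_1+1$ and $T_{j+1}=T_j+K_j+K_{j+1}$.
- (A4) $\chi:\mathbb R\to[0,\infty)$ is smooth and convex, vanishes exactly on $(-\infty,0]$, and has $\chi'=1$ on $[1,\infty)$.

For a unit vector $n$ and a polynomial $u$, call $(n,u)$ *admissible at $q$* if

$$D^2u(\xi)(w,w)-\tfrac23\langle R_q(\xi,w)w,n\rangle>0,\quad\forall\,\xi\in B_4,\ w\ne0. \tag{3.1}$$

This condition is stable under small changes of $q$ and $C^2(B_4)$-small changes of $u$. Adding an affine function to $u$ does not affect it.

A *pattern* is a triple $\pi=(n,I,k)$, where $n\in\mathcal N$, $I$ is a finite set of positive integers, and $k$ is a positive integer. There are countably many patterns.

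**Construction 3.1.** Let $\pi=(n,I,k)$, $q\in\mathbb M$ and $\varepsilon>0$ be given.

**Step 1.** Let $I_q$ be the set of $j\in I$ for which $(\sigma_jn,u_j)$ is admissible at $q$. Put

$$h_j(\xi)=\sigma_j\varepsilon^{-2}\langle n,\xi\rangle+u_j(\xi).$$

**Step 2.** For $j\in I_q$, in increasing order, define $\lambda_j\ge1$ by

$$\lambda_j\chi(1/k)=1+\max_{B_2}\sum_{i\in I_q,\ i<j}\lambda_i\chi(h_i-T_i).$$

**Step 3.** Put $g=g_{\pi,q,\varepsilon}=\sum_{j\in I_q}\lambda_j\chi(h_j-T_j)$.

**Lemma 3.1.** *For $q\in\mathbb M$, unit vectors $n,v$ and $\tau>0$, there is a polynomial $u$ such that $(n,u)$ is admissible at $q$ and*

$$D^2u(\xi)(v,v)=\tfrac23\langle R_q(\xi,v)v,n\rangle+2\tau,\quad\forall\,\xi. \tag{3.2}$$

*Proof.* Let $w^\perp=w-\langle w,v\rangle v$ and $\bar u(\xi)=\frac13\langle R_q(\xi,v)v,n\rangle\langle\xi,v\rangle^2$. For $\bar u$, the quadratic form in (3.1) vanishes at $w=v$. It is therefore at least $-K|w||w^\perp|$ on $B_4$ for some $K$. Take $u=\bar u+\tau|\xi|^2+\Lambda|\xi^\perp|^2$ with $\Lambda$ large. □

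**Lemma 3.2.** *Let $g$ be given by Construction 3.1.*

(i) *If $j\in I_q$ and $a,c\in B_2$ satisfy $T_j-1\le h_j(a)\le T_j$ and $h_j(c)\ge T_j+1/k$, then $g(c)\ge g(a)+1$.*

(ii) *For fixed $\pi,q$ and all small $\varepsilon$, there is a smooth convex $f\ge0$ on $\mathbb M$ with $f\circ E_{q,\varepsilon}=g$ on $B_2$. It vanishes near $q$, and its Hessian is positive definite outside $B[q,2\varepsilon]$.*

*Proof.* (i) We have $\varepsilon^{-2}|\langle n,a\rangle|\le T_j+K_j$. For $i>j$ this gives $h_i(a)\le T_j+K_j+K_i\le T_i$. So only terms with $i<j$ contribute to $g(a)$. Since $g(c)\ge\lambda_j\chi(1/k)$, Step 2 gives the claim.

(ii) By (2.2), the second derivative of $h_j$ along a geodesic in $B_4$ is

$$D^2u_j(\xi)(\dot\xi,\dot\xi)-\tfrac23\langle R_q(\xi,\dot\xi)\dot\xi,\sigma_jn\rangle+o(1)|\dot\xi|^2 \tag{3.3}$$

as $\varepsilon\to0$. For small $\varepsilon$, each $h_j$ with $j\in I_q$ is thus geodesically convex on $B_4$, and so is $g$. Since $h_j(0)\le K_j<T_j$, the function $g$ vanishes near $0$.

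Let $\vartheta\ge0$ be smooth, equal to $1$ on $B_3$, and supported in the interior of $B_4$. Define $f\circ E_{q,\varepsilon}=\vartheta g+K\chi(|\xi|^2-4)$. Because $|\xi|^2=2\rho_q/\varepsilon^2$, the last term is convex on $\mathbb M$ and has positive definite Hessian outside $B_2$. For large $K$, this Hessian dominates that of $\vartheta g$ on $3\le|\xi|\le4$. □

**Definition 3.1.** Let $F$ be a continuous field on $B[q,2\varepsilon]$, and let $\omega$ be the one-form $\langle F,\cdot\rangle$ in the coordinates $E_{q,\varepsilon}$. We say that $F$ *displays $\pi=(n,I,k)$ at $(q,\varepsilon)$* if $\varepsilon<1/k$ and, for some constant $\kappa>0$,

$$|\kappa\omega-dg_{\pi,q,\varepsilon}|<\frac1{10k}\quad\text{on }B_2. \tag{3.4}$$

The norm here is Euclidean. We call $F$ *rich at $p$* if it displays every pattern $(n,I,k)$ at some $(q,\varepsilon)$ with $d(q,p)<\varepsilon/k$.

**Lemma 3.3.** *For every $p\in\mathbb M$ there is a smooth strictly convex function $f$ on $\mathbb M$, minimized at $p$, whose gradient is rich at $p$.*

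*Proof.* List the patterns as $\pi_i=(n_i,I_i,k_i)$, $i\ge1$. Choose successively $\varepsilon_i<\min\{1/i,1/k_i\}$ and functions $f_i$ from Lemma 3.2(ii) for $(\pi_i,p,\varepsilon_i)$. Take $\varepsilon_i$ so small that $f_1,\dots,f_{i-1}$ vanish on $B[p,2\varepsilon_i]$.

Next choose $c_i>0$ successively so that $c_i\|f_i\|_{C^i(B[p,i])}\le2^{-i}$ and

$$c_i\,|d(f_i\circ E_{p,\varepsilon_l})|\le\frac{2^{-i}c_l}{10k_l}\quad\text{on }B_2,\quad\forall\,l<i.$$

Then $f=\sum c_if_i$ is smooth and nonnegative, and $f(p)=0$. Its Hessian is positive definite off $p$, so $f$ is strictly convex. Its gradient displays $\pi_l$ at $(p,\varepsilon_l)$ with $\kappa=1/c_l$. □

For a compact convex set $C$ with nonempty interior and $L>0$, let $\mathcal X(C,L)$ be either of the following spaces:

- all monotone $L$-Lipschitz fields on $C$ that have a zero in $C$;
- those among them that are gradients.

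Both are complete in the uniform metric.

**Lemma 3.4.** *Let $O$ be a dense open subset of $\operatorname{int}C$. Every field in a residual subset of $\mathcal X(C,L)$ has a unique zero, which lies in $O$, and is rich there.*

*Proof.* For $\pi=(n,I,k)$, let $\mathcal U_\pi$ consist of the fields that display $\pi$ at some $(q,\varepsilon)$ with $B[q,2\varepsilon]\subset O$ and have no zero $x$ with $d(x,q)\ge\varepsilon/k$. This set is open. Every field in $\bigcap_\pi\mathcal U_\pi$ has the stated properties, so it suffices to prove that $\mathcal U_\pi$ is dense.

Choose $\zeta$ with $\|\operatorname{Hess}\rho_q\|\le\zeta$ on $C$ for all $q\in C$. Let $F\in\mathcal X(C,L)$ vanish at $p_0$. For small $s>0$, the field $F_1=(1-s)F+\frac{sL}{2\zeta}\nabla\rho_{p_0}$ is close to $F$, vanishes at $p_0$, and has Lipschitz constant less than $L$. It is strongly monotone: along unit speed geodesics, the derivative of $\langle F_1,\dot\gamma\rangle$ has a positive lower bound almost everywhere.

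Take $q\in O$ near $p_0$ and subtract the gradient of $x\mapsto\langle F_1(q),\exp_q^{-1}x\rangle$, which is $C^1$-small on $C$. We may therefore assume that $F$ is strongly monotone, is $L_1$-Lipschitz with $L_1<L$, and vanishes at $q\in O$.

We now make the field vanish near $q$. In the gradient case, let $\varphi$ be the potential of $F$ with $\varphi(q)=0$. Otherwise let $\varphi=\rho_q$. In both cases $\varphi$ lies between two positive multiples of $\rho_q$, and $\|F\|\|\nabla\varphi\|\le K\varphi$ for some $K$.

Given $\eta>0$, choose a smooth nondecreasing $\psi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\eta,\infty)$, and satisfies $t\psi'(t)\le\eta/K$. This is possible because $\int_0^\eta dt/t=\infty$. Choose a smooth nondecreasing $\psi_1:[0,\infty)\to[0,1]$ that vanishes near $0$, with $t\psi_1'(t)\le1$ and with $\psi_1(\rho_q)=1$ wherever $\psi(\varphi)\ne0$. Put

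$$F_2=\psi(\varphi)F+\eta\,\psi_1(\rho_q)\nabla\rho_q .$$

Along a unit speed geodesic, differentiating the factor $\psi(\varphi)$ produces a term of norm at most $\eta$, and only where $\psi(\varphi)\ne0$. The covariant derivative of the second summand is symmetric and lies between $0$ and $\eta(\zeta+2)$. It is at least $\eta$ where $\psi(\varphi)\ne0$. Thus $F_2$ is monotone, and its Lipschitz constant is at most $L_1+\eta(\zeta+3)$, which is less than $L$ for small $\eta$. It vanishes near $q$, is a gradient in the gradient case, and tends uniformly to $F$ as $\eta\to0$.

Finally, take $f$ from Lemma 3.2(ii), with $\varepsilon<1/k$ so small that $B[q,2\varepsilon]\subset O$ and $F_2=0$ on this ball. Choose $s_1>0$ small and then $s_2>0$ much smaller. The field $F_2+s_1\nabla f+s_2\nabla\rho_q$ belongs to $\mathcal X(C,L)$, displays $\pi$ at $(q,\varepsilon)$, and vanishes only at $q$. Hence it lies in $\mathcal U_\pi$. □

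The next lemma shows that surfaces are exceptional.

**Lemma 3.5.** *Let $m=2$ and $p\in\mathbb M$. There is a smooth diffeomorphism $\Phi$ of $\mathbb M$ onto an open disc that is a global Euclidean model of every pseudomonotone problem (1.1) solved by $p$.*

*Proof.* In polar coordinates at $p$, the metric is $dr^2+J^2d\theta^2$. As $r\to0$ we have $J=r+O(r^3)$, $J_r=1+O(r^2)$ and $J_\theta=O(r^3)$. Hence there is a smooth positive nondecreasing function $\beta$ on $[0,\infty)$ such that, for all $r>0$ and all $\theta$,

$$\frac{2J_r}J-\frac2r+r\le2r\beta(r^2),\qquad JJ_r-r+\frac{J_\theta^2}{4rJ^2}<r^3\beta(r^2). \tag{3.5}$$

Put $\psi(t)=t\beta(t)$ and

$$U(r)=\frac1r+\int_0^r\frac{1-e^{-\psi(s^2)}}{s^2}\,ds,\qquad V(r)=-U'(r)=\frac{e^{-\psi(r^2)}}{r^2}.$$

The function $U$ decreases to a limit $U_\infty>0$, and $rU(r)$ is a smooth positive function of $r^2$. So $\Phi(r,\theta)=(\cos\theta,\sin\theta)/U(r)$ is a smooth diffeomorphism onto the disc of radius $1/U_\infty$.

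A complete geodesic that misses $p$ meets each geodesic through $p$ at most once. It is therefore a graph $r=r(\theta)$ over an open interval $\Theta$ of length at most $\pi$, with $r\to\infty$ at both ends. It satisfies

$$r''=JJ_r+\frac{2J_r}Jr'^2+\frac{J_\theta}Jr'.$$

Let $Y(\theta)=U(r(\theta))$. Using $\psi'\ge\beta$, the bound $U/V\ge r+r^3\beta(r^2)$ and (3.5), we get

$$\frac{Y''+Y}V=\Big(\frac2r+2r\psi'(r^2)-\frac{2J_r}J\Big)r'^2-\frac{J_\theta}Jr'+\frac UV-JJ_r>r\Big(r'-\frac{J_\theta}{2rJ}\Big)^2\ge0.$$

The tangent line to the image curve at $\theta_0$ has reciprocal radius $\ell(\theta)$, where $\ell''+\ell=0$ and $\ell$ agrees with $Y$ to first order at $\theta_0$. Thus

$$Y(\theta)-\ell(\theta)=\int_{\theta_0}^\theta\sin(\theta-s)\,(Y''+Y)(s)\,ds\ge0,\quad\forall\,\theta\in\Theta.$$

The arc $\{\ell>U_\infty\}$ contains $\theta_0$ and neither endpoint of $\Theta$, so it lies in $\Theta$. A point $(r,\theta)$ is mapped onto or beyond the tangent line exactly when $U(r)\le\ell(\theta)$. In that case $\theta\in\Theta$ and $r\ge r(\theta)$. If the image is strictly beyond the line, then $r>r(\theta)$.

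Let $w\in T_x\mathbb M$ satisfy $\langle w,\exp_x^{-1}p\rangle\le0$, and define $w^\Phi$ by (2.1). We claim that

$$\langle w^\Phi,\Phi(y)-\Phi(x)\rangle\ge0\ \Rightarrow\ \langle w,\exp_x^{-1}y\rangle\ge0, \tag{3.6}$$

and that the same holds with both inequalities strict. This is trivial for $w=0$. Otherwise, consider the geodesic through $x$ orthogonal to $w$. If it misses $p$, the claim was just proved. If it contains $p$, its image is a diameter and the two sides correspond exactly.

Let $H$ be a closed geodesic half-plane containing $p$. If $p\in\partial H$, then $\Phi(H)$ is a half-disc. If not, $\Phi(H)$ lies on the origin's side of every tangent line to $\Phi(\partial H)$. Moreover, each point outside $H$ is mapped strictly beyond the tangent line at the same polar angle. So $\Phi(H)$ is convex in both cases. By the variational inequality for the nearest point projection, $C$ is $\mathbb M$ or an intersection of such half-planes. Hence $\Phi(C)$ is convex.

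Since $p$ solves (1.1), pseudomonotonicity gives $\phi(x,p)\le0$ on $C$. Suppose that $\langle F^\Phi(\Phi(x)),\Phi(y)-\Phi(x)\rangle\ge0$. Then $\phi(x,y)\ge0$ by (3.6), so $\phi(y,x)\le0$. The strict form of (3.6) at $y$ now gives $\langle F^\Phi(\Phi(y)),\Phi(x)-\Phi(y)\rangle\le0$. □

**Theorem 3.1.** *Let $F$ be rich at $p$, and let $\Phi$ be a $C^1$ quasimonotone model of $F$ at $p$ in a Riemannian manifold $\mathbb M'$. Put $R=R_p$. Let $R'$ be the curvature tensor of $\mathbb M'$ at $\Phi(p)$, read on $T_p\mathbb M$ through $d\Phi_p$.*

(i) *For all $v,w$,*

$$R(v,w)w-R'(v,w)w\in\operatorname{span}\{v,w\}.$$

*That is, $d\Phi_p$ preserves the transverse curvature.*

(ii) *If $\Phi$ is a smooth monotone model, there is a positive semidefinite symmetric form $Q$ such that*

$$R(v,w)y-R'(v,w)y=Q(w,y)v-Q(v,y)w,\quad\forall\,v,w,y. \tag{3.7}$$

*Proof.* (i) Fix $n\in\mathcal N$. For each $k$, let $F$ display $(n,\{1,\dots,k\},k)$ at $(q_k,\varepsilon_k)$, with $d(q_k,p)<\varepsilon_k/k$. Use the coordinates $E_{q_k,\varepsilon_k}$ on $\mathbb M$ and $\xi\mapsto\exp_{\Phi(q_k)}(\varepsilon_kd\Phi_{q_k}\xi)$ on $\mathbb M'$. Then $\Phi$ becomes a map $\Phi_k$ with $\Phi_k(0)=0$. By continuity of $d\Phi$, both $\Phi_k$ and $\Phi_k^{-1}$ converge to the identity in $C^1$ on bounded sets.

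Let $\gamma_k(a,b;\cdot)$ be the preimage under $\Phi_k$ of the geodesic of $\mathbb M'$ from $\Phi_k(a)$ to $\Phi_k(b)$. Put $\mu_k(a,b)=\gamma_k(a,b;\frac12)$. By Lemma 2.2(ii),

$$\gamma_k(a,b;t)\to(1-t)a+tb\quad\text{in }C^1\text{ on bounded sets}. \tag{3.8}$$

Let $S$ and $S'$ be formed from $R$ and $R'$ as in (2.3). We compute in two ways the difference

$$\Delta_k(b,c)=\mu_k\big(0,\mu_k(b,c)\big)-\mu_k\big(\mu_k(0,b),\mu_k(0,c)\big).$$

*Step 1: computation in $\mathbb M'$.* The images under $\Phi_k$ of these two points are iterated midpoints of $0,\Phi_k(b),\Phi_k(c)$. By (2.3) and $S'(0,\cdot)=0$, they differ by $\varepsilon_k^2\big(\frac12S'(b,c)-S'(\frac b2,\frac c2)+o(1)\big)$. Since $S'$ is cubic and $\Phi_k^{-1}$ tends to the identity in $C^1$,

$$\varepsilon_k^{-2}\Delta_k(b,c)\to\tfrac38S'(b,c). \tag{3.9}$$

*Step 2: the height of a midpoint.* Put $z_k(\xi)=\varepsilon_k^{-2}\langle n,\xi\rangle$. Suppose that $a_k\to a$ and $b_k\to b$, where $a\ne b$ lie in $B_1$. Suppose also that $z_k(a_k)\to\alpha$ and $z_k(b_k)\to\beta$ with $\alpha,\beta\in\mathbb R$. We claim that

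$$z_k(\mu_k(a_k,b_k))\to H:=\tfrac12(\alpha+\beta)+\langle n,S(a,b)\rangle. \tag{3.10}$$

Fix $\sigma=\pm1$ and $0<\tau<\frac12$. Apply Lemma 3.1 at $p$ to $\sigma n$ and $v=(b-a)/|b-a|$. Add an affine function so that $u(a)=-\sigma\alpha-\tau$ and $u(b)=-\sigma\beta-\tau$. By (3.2), the second derivative of $t\mapsto u(a+t(b-a))$ is the constant $8\sigma\langle n,S(a,b)\rangle+2\tau|b-a|^2$. Therefore

$$-u\big(\tfrac12(a+b)\big)\le\sigma H+2\tau. \tag{3.11}$$

Choose $j$ such that $\sigma_j=\sigma$, $|u_j-u|\le\tau/2$ on $B_4$, and $(\sigma n,u_j)$ is admissible at $p$. For large $k$, the index $j$ belongs to $I_{q_k}$. Shift both endpoints by the same vector:

$$a_k^*=a_k+\sigma T_j\varepsilon_k^2n,\qquad b_k^*=b_k+\sigma T_j\varepsilon_k^2n,\qquad c_k^*=\mu_k(a_k^*,b_k^*).$$

We have $h_j(a_k^*)\to T_j+\sigma\alpha+u_j(a)\in(T_j-1,T_j)$, and similarly for $b_k^*$.

Suppose that $h_j(c_k^*)\ge T_j+1/k$ for some large $k$. By Lemma 3.2(i), $g(c_k^*)$ exceeds both $g(a_k^*)$ and $g(b_k^*)$ by at least $1$. By (3.8), the curve $\gamma_k(a_k^*,b_k^*;\cdot)$ lies in $B_2$ and has Euclidean length less than $5$. By (3.4), the integral of $\omega$ is then positive over its first half and negative over its second half. So $\langle F^\Phi,\dot\gamma\rangle$ passes from a positive to a negative value along a geodesic $\gamma$ near $\Phi(p)$. This contradicts quasimonotonicity.

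Hence $h_j(c_k^*)<T_j+1/k$ for all large $k$. Since $T_j$ is fixed, the convergence of derivatives in (3.8) gives

$$c_k^*=\mu_k(a_k,b_k)+\sigma T_j\varepsilon_k^2n+o(\varepsilon_k^2).$$

Substituting this into $h_j$ and using (3.11), we obtain

$$\limsup_{k\to\infty}\sigma z_k(\mu_k(a_k,b_k))\le-u_j\big(\tfrac12(a+b)\big)\le\sigma H+3\tau.$$

As $\sigma$ and $\tau$ are arbitrary, (3.10) follows.

*Step 3: comparison.* Let $b,c\in B_1\cap n^\perp$ be linearly independent. Apply (3.10) successively to the five midpoints in $\Delta_k(b,c)$. This gives

$$z_k(\Delta_k(b,c))\to\tfrac12\langle n,S(b,c)\rangle-\langle n,S(\tfrac b2,\tfrac c2)\rangle=\tfrac38\langle n,S(b,c)\rangle.$$

By (3.9), $\langle n,S(b,c)-S'(b,c)\rangle=0$. By homogeneity, $\langle n,(R-R')(v,w)w\rangle=0$ for all $v,w\in n^\perp$. The density of $\mathcal N$ extends this to every unit vector $n$, which proves (i).

(ii) Write the pullback under $\Phi$ of the connection of $\mathbb M'$ as $\nabla'=\nabla+\mathcal D$, where $\mathcal D$ is a smooth symmetric tensor. Fix $n\in\mathcal N$, a point $\xi_0\in B_1$ with $\langle n,\xi_0\rangle>0$, a unit vector $v$, and $\tau>0$. By Lemma 3.1, there is $j$ with $\sigma_j=1$ such that $(n,u_j)$ is admissible at $p$ and

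$$D^2u_j(\xi)(v,v)-\tfrac23\langle R(\xi,v)v,n\rangle\le3\tau\quad\text{on }B_4.$$

Let $F$ display $(n,\{j\},k)$ at $(q_k,\varepsilon_k)$, with $d(q_k,p)<\varepsilon_k/k$. In the coordinates $E_{q_k,\varepsilon_k}$, the tensor $\mathcal D$ becomes $\mathcal D_k=\varepsilon_k(\mathcal D_p+o(1))$. The $\nabla'$-geodesic $\xi_k(t)$ with initial data $(\xi_0,v)$ therefore converges in $C^1$ to $\xi_0+tv$.

Put $s=\frac12\langle n,\xi_0\rangle$. For large $k$ and $|t|\le s$ we have $h_j(\xi_k(t))>T_j+1$, so $dg=\lambda_jdh_j$ along this curve. By monotonicity, $\omega(\dot\xi_k(s))\ge\omega(\dot\xi_k(-s))$. Since $\lambda_j\ge1$, (3.4) gives $\int_{-s}^s(h_j\circ\xi_k)''dt\ge-o(1)$. Now

$$(h_j\circ\xi_k)''=\operatorname{Hess}h_j(\dot\xi_k,\dot\xi_k)-dh_j\big(\mathcal D_k(\dot\xi_k,\dot\xi_k)\big),$$

and the Hessian term is at most $3\tau+o(1)$, by the computation in (3.3). Thus

$$\limsup_{k\to\infty}\frac1{2s}\int_{-s}^sdh_j\big(\mathcal D_k(\dot\xi_k,\dot\xi_k)\big)\,dt\le3\tau. \tag{3.12}$$

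As $dh_j=\varepsilon_k^{-2}(n+o(1))$, this forces $\langle n,\mathcal D_p(v,v)\rangle\le0$. Since $n\in\mathcal N$ and $v$ are arbitrary, $\mathcal D_p=0$.

Because $d(q_k,p)=o(\varepsilon_k)$, we now have $\mathcal D_k(\xi)=\varepsilon_k^2\big((\nabla_\xi\mathcal D)_p+o(1)\big)$. Passing to the limit in (3.12) and letting $\tau\to0$ gives

$$\langle n,(\nabla_{\xi_0}\mathcal D)_p(v,v)\rangle\le0\quad\text{for all }n\in\mathcal N\text{ with }\langle n,\xi_0\rangle>0.$$

So the linear map $\xi\mapsto(\nabla_\xi\mathcal D)_p(v,v)$ sends each vector to a nonpositive multiple of itself. It therefore equals $-Q(v,v)\,\mathrm{id}$, where $Q$ is a positive semidefinite symmetric form. Since $\mathcal D_p=0$,

$$R'(v,w)y-R(v,w)y=(\nabla_v\mathcal D)_p(w,y)-(\nabla_w\mathcal D)_p(v,y).$$

This is (3.7). □

**Theorem 3.2.** (I) *The following are equivalent.*

(a) *$m\le2$, or $\mathbb M$ has constant curvature.*

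(b) *Every pseudomonotone problem (1.1) on $\mathbb M$ that has a solution has a smooth global Euclidean model.*

(c) *For every smooth strictly convex $f$ on $\mathbb M$ with a minimizer $p$, there is a $C^1$ chart $\Phi$ around $p$ such that $f\circ\Phi^{-1}$ is quasiconvex near $\Phi(p)$.*

(II) *$\mathbb M$ is flat if and only if, for every such $f$, there is a smooth chart $\Phi$ around $p$ such that $f\circ\Phi^{-1}$ is convex near $\Phi(p)$.*

*Proof.* (I) Assume (a). If $\mathbb M$ is flat, which includes $m=1$, use an isometry onto $\mathbb R^m$. If the curvature is a negative constant, use the Klein model. It maps geodesics to straight segments, so it preserves convex sets and the sign of $\phi(x,y)$. If $m=2$, use Lemma 3.5. This proves (b).

Taking $C=\mathbb M$ and $F=\nabla f$ shows that (b) implies (c).

If (a) fails, Lemma 2.1 gives a point $p$ with $\mathcal W_p\ne0$. Take $f$ from Lemma 3.3. A chart as in (c) would be a quasimonotone model of $\nabla f$ with $R'=0$, contrary to Theorem 3.1(i).

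(II) In the flat case, use an isometry. Otherwise, choose $p$ and orthonormal $v,w$ with $\langle R_p(v,w)w,v\rangle<0$, and take $f$ from Lemma 3.3. A smooth chart making $f$ convex would give $\langle R_p(v,w)w,v\rangle=Q(w,w)\ge0$ by (3.7), a contradiction. □

**Theorem 3.3.** *Let $C$ be compact and convex with nonempty interior, and let $L>0$. Every field in a residual subset of $\mathcal X(C,L)$ has a unique zero $p\in\operatorname{int}C$ and the following properties.*

(i) *If $m\ge3$ and no nonempty open subset of $C$ has constant curvature, it has no $C^1$ quasimonotone model at $p$ in $\mathbb R^m$.*

(ii) *If no nonempty open subset of $C$ is flat, it has no smooth monotone model at $p$ in $\mathbb R^m$.*

*Proof.* In case (i), the set $O=\{p\in\operatorname{int}C:\mathcal W_p\ne0\}$ is open and dense by Lemma 2.1. In case (ii), take $O=\{p\in\operatorname{int}C:R_p\ne0\}$. Apply Lemma 3.4, and then Theorem 3.1 as in the preceding proof. □

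**Corollary 3.1.** *Let $m\ge5$, and let $\mathbb M_1,\mathbb M_2,\dots$ be connected $m$-dimensional Riemannian manifolds. There is a smooth strictly convex function on some $m$-dimensional Hadamard manifold whose gradient has no $C^1$ quasimonotone model at its zero in any $\mathbb M_i$.*

*Proof.* Algebraic curvature tensors on Euclidean $\mathbb R^m$ form a space of dimension $m^2(m^2-1)/12$. By Lemma 2.1, the linear map $R\mapsto\mathcal W$ has a one-dimensional kernel on this space. For $m\ge5$, its image therefore has dimension greater than $m+m^2$.

The transverse curvatures of $\mathbb M_i$, read in all linear frames, form a smooth image of a manifold of dimension $m+m^2$. Their union over $i$ has Hausdorff dimension at most $m+m^2$. Hence there are tensors $R$, arbitrarily close to that of hyperbolic space, whose transverse curvature lies outside this union.

Such an $R$ is the curvature at a point $p$ of a compactly supported, $C^2$-small perturbation of the hyperbolic metric. To obtain it, alter the quadratic terms of the metric in normal coordinates and apply a fixed cutoff. The new metric is complete and negatively curved. Now apply Lemma 3.3 and Theorem 3.1(i). □

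*Remark* 3.1. We record the scope of these results.

(i) Extra variables do not help. Suppose that a $C^1$ submersion from an open subset of $\mathbb R^N$ pulls $\langle F,\cdot\rangle$ back to a quasimonotone field near a preimage of $p$. Restricting it to an affine $m$-plane transverse to the fibre gives a quasimonotone model in $\mathbb R^m$.

(ii) Some regularity of $\Phi$ is necessary. For $f$ as in Lemma 3.3, the homeomorphism $x\mapsto f(x)\exp_p^{-1}x/d(p,x)$, with $p\mapsto0$, turns $f$ into the Euclidean norm.

(iii) A $C^1$ field with a positive definite derivative at its zero has a local monotone model. Local obstructions must therefore come from degenerate or nonsmooth problems, and the uniform topology in Theorem 3.3 cannot be replaced by the $C^1$ topology.

(iv) The chart in Lemma 3.5 depends on a solution, so it is not by itself a numerical method.

## 4. Examples

**Example 4.1.** On $(0,\infty)$ with metric $dx^2/x^2$, take $\Phi(x)=\ln x$. The two fields used in [1], namely $-x\ln(2/x)$ and $x\ln x$, become $t-\ln2$ and $t$.

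On hyperbolic space of curvature $-1$, let $\Phi$ be the Klein model. For $x\ne y$, put $\xi=\Phi(x)$, $\eta=\Phi(y)$ and $d=d(x,y)$. The hyperboloid formula $\exp_x^{-1}y=\frac d{\sinh d}(y-x\cosh d)$ gives

$$\phi(x,y)=\frac d{\sinh d}\cdot\frac{\langle(1-|\xi|^2)F^\Phi(\xi),\eta-\xi\rangle}{\sqrt{(1-|\xi|^2)(1-|\eta|^2)}}.$$

So $F$ is monotone if and only if $(1-|\xi|^2)F^\Phi$ is monotone. This is the infinitesimal Pogorelov correspondence of rigidity theory (see [9]). By Theorem 3.2(II), smooth charts cannot in general dispense with the scalar factor.

**Example 4.2.** Let $\mathbb P_l$, $l\ge2$, be the manifold of real symmetric positive definite matrices, with $\langle v,w\rangle_X=\operatorname{tr}(X^{-1}vX^{-1}w)$. It is homogeneous, and $R(v,w)y=-\frac14[[v,w],y]$ at the identity. Independent commuting pairs span flat planes, while noncommuting pairs span negatively curved planes. Thus $\mathcal W\ne0$ everywhere.

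By Theorem 3.3, on any closed ball of $\mathbb P_l$, the typical geodesically convex function with an $L$-Lipschitz gradient and a critical point is quasiconvex near that point in no $C^1$ chart.

**Example 4.3.** Let $l\ge4$, let $e_{ij}$ be the matrix units, and put $N=e_{12}-e_{21}$. The field

$$F(X)=NX-XN$$

generates the isometries $X\mapsto e^{tN}Xe^{-tN}$ of $\mathbb P_l$. It is a Killing field and hence monotone. We show that $F^\Phi$ is not pseudomonotone near $\Phi(\mathrm{Id})$ for any smooth chart $\Phi$.

The zero set $Z$ of $F$ is totally geodesic. Along $Z$, the operator $A=\nabla F$ is skew and parallel, with kernel $TZ$. Hence $\Omega(w,w')=\langle Aw,w'\rangle$ is a nondegenerate skew form on the normal bundle, parallel for the normal connection $\nabla^\perp$.

Let $w(t)$ be a normal field along a curve $z(t)$ in $Z$, and put $c(t)=\exp_{z(t)}(\varepsilon w(t))$. In parallel frames along the normal geodesics, the Jacobi expansions are $F=\varepsilon Aw+O(\varepsilon^3)$ and $\dot c=\dot z+\varepsilon\nabla_t^\perp w+O(\varepsilon^2)$. Therefore

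$$\langle F(c),\dot c\rangle=\varepsilon^2\Omega(w,\nabla^\perp_tw)+O(\varepsilon^3). \tag{4.1}$$

Suppose that $G=F^\Phi$ is pseudomonotone on an open ball. By Minty's lemma its zero set is convex. Being a submanifold, it is a piece of an affine subspace, say $\{w=0\}$ in orthogonal coordinates $(z,w)$. Write $G=(G_1,G_2)$ accordingly.

The derivative of a one-form at a zero does not depend on the coordinates. So $G_2=J(z)w+O(|w|^2)$ with $J(z)$ skew and invertible. Pseudomonotonicity gives $\langle G_1,z-z'\rangle+\langle G_2,w\rangle\ge0$ for all nearby $z'$, whence $G_1=O(|w|^3)$.

Now compare the points $(z,\varepsilon w)$ and $(z',\varepsilon w')$, and let $\varepsilon\to0$. We find that $\langle J(z)w,w'\rangle>0$ implies $\langle J(z')w,w'\rangle\ge0$. Thus $J(z')w$ is a positive multiple of $J(z)w$ for every $w\neq0$. It follows that $J(z)=\lambda(z)J_0$, with $\lambda>0$ and $J_0$ constant.

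Trivialize the normal bundle by $d\Phi$, and write $\nabla^\perp=d+\mathcal B$. In the chart, the left side of (4.1) is $\varepsilon^2\lambda\langle J_0w,\dot w\rangle+O(\varepsilon^3)$. Hence $\Omega=\lambda\langle J_0\cdot,\cdot\rangle$ and $\Omega(w,\mathcal Bw)=0$. Polarization gives $\Omega(\mathcal Bw,w')=\Omega(w,\mathcal Bw')$. Since $\Omega$ is parallel, we get $\mathcal B=\frac12\,d\ln\lambda\cdot\mathrm{id}$.

So $\nabla^\perp$ is flat. As $Z$ is totally geodesic, $R(v_1,v_2)w=0$ whenever $v_1,v_2$ are tangent to $Z$ and $w$ is normal. But at the identity, $v_1=e_{33}$ and $v_2=e_{34}+e_{43}$ are tangent, $w=e_{13}+e_{31}$ is normal, and

$$[[v_1,v_2],w]=-(e_{14}+e_{41})\ne0.$$

This contradiction proves the claim.

## 5. Conclusion

We have determined on which Hadamard manifolds the class of solvable pseudomonotone variational inequalities exceeds the Euclidean class up to a $C^1$ change of variables. In constant curvature and on surfaces, it does not. On every other Hadamard manifold it does, and a single smooth convex problem determines the transverse curvature at its solution. Where that curvature is nonzero on a dense set, problems without a Euclidean form are typical in the sense of Theorem 3.3.

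The general construction yields smooth functions that we do not claim to be analytic, while Example 4.3 is analytic but has nonisolated solutions. We leave open whether a real analytic monotone field with an isolated zero can fail to have a local quasimonotone model in Euclidean space.
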